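# A SHORT CONSISTENCY PROOF FOR ASYNERGISTIC RANK REGRESSION

Claude

*Autonomous unpublished manuscript*

Key Words: Asynergy; Rank Correlation; Strong Consistency; Monotonic Index Models.

## ABSTRACT

The consistency of the Asynergymax estimator of Donohue, Abramson & Gamst (2008) is revisited. This estimator fits linear, possibly nonparallel, contours to a dose-response surface by maximizing a rank criterion. We give an elementary proof of strong consistency for independent, identically distributed data. The doses are assumed to have a positive density on the positive orthant, and the response score is assumed nonnegative and integrable, with conditional mean strictly increasing across the contours. The proof has two ingredients: noise enters the criterion only through sums over half-spaces, and a tilted contour puts two small balls of doses in the wrong order. No U-statistic theory is used, and the finite basis, compact parameter set and second moment of the original theorem are not needed.

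## 1. INTRODUCTION

To fix ideas, consider two drugs, and suppose that 100 mg of the first and 50 mg of the second produce the same mean response. If the drugs do not interact, every combination on the segment from $(100,0)$ to $(0,50)$ produces that response too. The contours of the response surface are then determined by one function, which gives the dose of the second drug equivalent to a dose $t$ of the first. With $p\ge2$ drugs there are $p-1$ such functions.

Write $\mathcal R_+=[0,\infty)$ and $D=(0,\infty)^p$. Let $\mathcal A$ be the set of all $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_{p-1})$ whose components are nondecreasing, map $\mathcal R_+$ onto itself, and vanish only at $0$. Such functions are continuous. For $t>0$ put

$$\mathbf c_{\boldsymbol\alpha}(t)=\big(1/t,\ 1/\alpha_1(t),\ \dots,\ 1/\alpha_{p-1}(t)\big)'.$$

For $\mathbf x\in D$, the function $t\mapsto\mathbf x'\mathbf c_{\boldsymbol\alpha}(t)$ decreases strictly and continuously from $\infty$ to $0$.

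**Definition 1.** *The index $\psi(\mathbf x;\boldsymbol\alpha)$ is the unique $t>0$ with $\mathbf x'\mathbf c_{\boldsymbol\alpha}(t)=1$, that is, with $\mathbf x$ on the hyperplane whose intercepts are $t,\alpha_1(t),\dots,\alpha_{p-1}(t)$.*

Donohue, Abramson & Gamst (2008), hereafter DAG, estimate the true $\boldsymbol\alpha_0$ by matching the ranks of the index to the responses. They expand each $\alpha_k$ in a finite basis and confine the coefficient vector $\beta$ to a compact set. Their main theoretical result, in their Section 5, is that the maximizer $\beta_n$ is consistent, whether the responses enter through a fixed score or through their ranks.

Section 2 reviews the available proofs. Section 3 proves consistency over all of $\mathcal A$, and Section 4 deduces both forms of DAG's theorem and their identification lemma. The appendix discusses the monotonicity assumption. The only limit theorems we quote are the strong law of large numbers and, in Section 4, the Glivenko–Cantelli theorem on the line.

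## 2. REVIEW OF EXISTING PROOFS

We know of two general routes to the consistency of rank estimators. Both begin by showing that the expected criterion is continuous in the parameter and uniquely maximized. A third line of work is the source of several ideas used here.

### 2.1. THE U-PROCESS METHOD

Cavanagh & Sherman (1998) treat a linear index, and obtain uniform convergence of the criterion from the U-process inequalities of Sherman (1994). Fan et al. (2019) give a general version for bounded VC-subgraph classes of kernels.

DAG take this route. They argue unique maximization in their Lemma 3, with the geometry worked out for $p=2$, and refer to the earlier papers for the rest. One step of that lemma needs repair. Its last display bounds an expectation below by its restriction to a set $A_1\times A_2$, although the integrand equals $-M(Y_1)$ on $A_2\times A_1$. The remedy is to keep the two orders of a pair together, as their equation (10) does. We use that device, which goes back to Han (1987) and Cavanagh & Sherman, along with DAG's idea that crossing contours produce misordered pairs.

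### 2.2. THE COMPACTNESS METHOD

One can instead argue in the manner of Wald (1949). Cover a compact parameter set by small neighborhoods, bound the kernel on each, and apply the strong law for U-statistics. Han (1987) proves strong consistency over a compact set of linear indices, and Matzkin (1989) extends his result to increasing, concave indices that are homogeneous of degree one. Homogeneous linear contours are parallel, so her class does not contain the general asynergistic index.

In our setting this method would need an identification lemma, continuity of $\psi$ in $\beta$, the strong law for U-statistics and a covering of the parameter set. The proof below uses none of these. It compares two orderings of the sample directly.

### 2.3. RANKING AND LEVEL SETS

In the ranking literature it is standard to express excess risk as a weighted count of misordered pairs (Clémençon et al., 2008), and to measure a class of scoring functions by its level sets (Clémençon & Vayatis, 2007). Uniform laws of large numbers over half-spaces are classical (Ranga Rao, 1962). Lemma 2 is such a law, proved by the bracketing argument of Blum (1955) and DeHardt (1971). Our contribution is to combine these ideas with a direct argument that recovers the contours.

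## 3. MAXIMIZING THE RANK CRITERION: A DIRECT PROOF OF CONSISTENCY

We first record the geometry. By Definition 1, $\psi(\mathbf x;\boldsymbol\alpha)-t$ has the sign of $\mathbf x'\mathbf c_{\boldsymbol\alpha}(t)-1$. In particular $\psi$ is continuous in $\mathbf x$. It takes each value $t>0$, for instance at $(t,\alpha_1(t),\dots,\alpha_{p-1}(t))'/p$.

Given $\mathbf z\in D$, let $t=\psi(\mathbf z;\boldsymbol\alpha)$, and call $\mathbf u=\mathbf c_{\boldsymbol\alpha}(t)/\|\mathbf c_{\boldsymbol\alpha}(t)\|$ the *normal of $\boldsymbol\alpha$ at $\mathbf z$*. Since $\mathbf z'\mathbf c_{\boldsymbol\alpha}(t)=1$,

$$\operatorname{sign}\big(\psi(\mathbf x;\boldsymbol\alpha)-\psi(\mathbf z;\boldsymbol\alpha)\big)=\operatorname{sign}\big(\mathbf u'(\mathbf x-\mathbf z)\big),\qquad \mathbf c_{\boldsymbol\alpha}(t)=\frac{\mathbf u}{\mathbf u'\mathbf z}.\tag{1}$$

Let $(\mathbf x_i,Y_i)$, $i\ge1$, be independent copies of $(\mathbf x,Y)$. Fix $\boldsymbol\alpha_0\in\mathcal A$ and write $\psi_0=\psi(\cdot\,;\boldsymbol\alpha_0)$. The assumptions are:

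- (B1) $\mathbf x$ lies in $D$ and has a positive Lebesgue density there.
- (B2) The score $M:\mathcal R\to\mathcal R_+$ is measurable and $\mathbf EM(Y)<\infty$.
- (B3) $\mathbf E[M(Y)\mid\mathbf x]=H(\psi_0(\mathbf x))$ for a strictly increasing $H:(0,\infty)\to\mathcal R_+$.

Here (B1) is DAG's (A3), (B2) weakens their (A5) and (A6), and (B3) is their (A0) and (A1). With braces denoting indicators, the criterion is

$$G_n(\boldsymbol\alpha)=\frac1{n^2}\sum_{i,j=1}^n M(Y_i)\{\psi(\mathbf x_i;\boldsymbol\alpha)>\psi(\mathbf x_j;\boldsymbol\alpha)\}.\tag{2}$$

DAG divide by $n(n-1)$, which gives the same maximizers. Split $M(Y_i)$ into the signal $h_i=H(\psi_0(\mathbf x_i))$ and the noise $e_i=M(Y_i)-h_i$. Then $\mathbf E|e_i|<\infty$ and $\mathbf E[e_i\mid\mathbf x_i]=0$.

**Lemma 2.** *Under (B1)–(B3), with $S$ ranging over all open half-spaces,*

$$\Delta_n=\sup_S\Big|\frac1n\sum_{i=1}^n e_i\{\mathbf x_i\in S\}\Big|\to0\quad\text{almost surely.}$$

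*Proof.* The measure $\mu(C)=\mathbf E|e_1|\{\mathbf x_1\in C\}$ is finite and absolutely continuous. Given $\eta>0$, take a cube $Q$ with $\mu(Q^c)<\eta$, and partition it into finitely many cubical cells of diameter at most $\delta$. The cells that meet a given hyperplane lie in a slab of width $2\delta$, so their union has volume at most $2\delta(\operatorname{diam}Q)^{p-1}$. Choose $\delta$ so that every set this small in volume has $\mu$-measure less than $\eta$.

For a half-space $S$, let $U$ be the union of the cells contained in $S$. Let $V$ be the union of $Q^c$ and the cells that meet the boundary of $S$. Then $U\subset S\subset U\cup V$, so

$$\Big|\frac1n\sum_i e_i\{\mathbf x_i\in S\}\Big|\le\Big|\frac1n\sum_i e_i\{\mathbf x_i\in U\}\Big|+\frac1n\sum_i|e_i|\{\mathbf x_i\in V\}.$$

By the strong law the right side tends almost surely to $\mu(V)<2\eta$. Only finitely many pairs $(U,V)$ occur, so $\limsup\Delta_n\le2\eta$ almost surely. Let $\eta\to0$ along a sequence. □

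**Theorem 3.** *Assume (B1)–(B3). With probability one, every sequence $\boldsymbol\alpha_n\in\mathcal A$ such that*

$$G_n(\boldsymbol\alpha_n)\ge G_n(\boldsymbol\alpha_0)-o(1)\tag{3}$$

*satisfies $\boldsymbol\alpha_n(t)\to\boldsymbol\alpha_0(t)$ for all $t\ge0$.*

*Proof.* Let $P_n(C)$ be the fraction of $\mathbf x_1,\dots,\mathbf x_n$ in $C$. Almost surely:

- $\Delta_n\to0$, by Lemma 2;
- the values $\psi_0(\mathbf x_i)$ are distinct, since hyperplanes have probability zero;
- $\liminf P_n(C)>0$ for every ball $C\subset D$, by the strong law for balls with rational center and radius.

Fix such an outcome and a sequence satisfying (3).

*Step 1: Removing the noise.* Let $\bar G_n$ be (2) with $h_i$ in place of $M(Y_i)$. By (1), for fixed $j$ the indicator in (2) says that $\mathbf x_i$ lies in an open half-space. Summing first over $i$ gives $|G_n(\boldsymbol\alpha)-\bar G_n(\boldsymbol\alpha)|\le\Delta_n$ for all $\boldsymbol\alpha\in\mathcal A$. Hence

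$$L_n=\bar G_n(\boldsymbol\alpha_0)-\bar G_n(\boldsymbol\alpha_n)\le o(1).\tag{4}$$

An unordered pair $i\ne j$ contributes $h_i$, $h_j$ or $0$ to $n^2\bar G_n(\boldsymbol\alpha_n)$, and contributes $\max(h_i,h_j)$ to $n^2\bar G_n(\boldsymbol\alpha_0)$. So every pair contributes a nonnegative amount to $n^2L_n$. A pair that $\boldsymbol\alpha_n$ and $\boldsymbol\alpha_0$ order oppositely contributes $|h_i-h_j|$.

*Step 2: The normals converge.* Fix $\mathbf z\in D$, and let $\mathbf u_n$ and $\mathbf u_0$ be the normals of $\boldsymbol\alpha_n$ and $\boldsymbol\alpha_0$ at $\mathbf z$. If $\mathbf u_n\not\to\mathbf u_0$, pass to a subsequence along which $\mathbf u_n$ tends to a unit vector $\mathbf u\ne\mathbf u_0$. The vector $\mathbf v=\mathbf u_0-\mathbf u$ satisfies $\mathbf u'\mathbf v<0<\mathbf u_0'\mathbf v$. Take $\epsilon>0$ with $\mathbf z\pm\epsilon\mathbf v\in D$. By (1) there are $r,s$ with

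$$\psi_0(\mathbf z-\epsilon\mathbf v)<r<\psi_0(\mathbf z)<s<\psi_0(\mathbf z+\epsilon\mathbf v).$$

Choose closed balls $A,B\subset D$, centered at $\mathbf z+\epsilon\mathbf v$ and $\mathbf z-\epsilon\mathbf v$ respectively, so small that for all $\mathbf a\in A$ and $\mathbf b\in B$,

$$\psi_0(\mathbf b)<r<s<\psi_0(\mathbf a)\qquad\text{and}\qquad\mathbf u'(\mathbf a-\mathbf z)<0<\mathbf u'(\mathbf b-\mathbf z).$$

Since the balls are compact, the inequalities on the right eventually hold throughout $A$ and $B$ with $\mathbf u_n$ in place of $\mathbf u$. By (1), $\boldsymbol\alpha_n$ then ranks all of $A$ below all of $B$, while $\boldsymbol\alpha_0$ does the reverse. Step 1 gives

$$L_n\ge\big(H(s)-H(r)\big)P_n(A)P_n(B).\tag{5}$$

The right side has a positive lower limit, contradicting (4). Thus $\mathbf u_n\to\mathbf u_0$.

*Step 3: The intercepts converge.* Given $t>0$, pick $\mathbf z$ with $\psi_0(\mathbf z)=t$ and set $t_n=\psi(\mathbf z;\boldsymbol\alpha_n)$. Step 2 and (1) give $\mathbf c_{\boldsymbol\alpha_n}(t_n)\to\mathbf c_{\boldsymbol\alpha_0}(t)$, that is,

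$$t_n\to t\qquad\text{and}\qquad\boldsymbol\alpha_n(t_n)\to\boldsymbol\alpha_0(t).\tag{6}$$

Apply (6) at any two levels $r,s$ with $0<r<t<s$. Eventually $r_n<t<s_n$, so monotonicity gives, in each component,

$$\boldsymbol\alpha_0(r)\le\liminf\boldsymbol\alpha_n(t)\le\limsup\boldsymbol\alpha_n(t)\le\boldsymbol\alpha_0(s).$$

Let $r\uparrow t$ and $s\downarrow t$. The case $t=0$ is trivial. □

## 4. FINITE BASES AND RANKED RESPONSES

Let $R_n(a_i)=\sum_j\{a_j\le a_i\}$. Besides (2), DAG use the rank form of the criterion and its Spearman version. After scaling, these are

$$G_n^{R}(\boldsymbol\alpha)=\frac1{n^2}\sum_iM(Y_i)R_n(\psi(\mathbf x_i;\boldsymbol\alpha)),\qquad G_n^{S}(\boldsymbol\alpha)=\frac1{n^3}\sum_iR_n(Y_i)R_n(\psi(\mathbf x_i;\boldsymbol\alpha)).$$

On a given sample each criterion takes finitely many values, so maximizers exist over any nonempty class.

Let $\nu_1,\dots,\nu_d$ be basis functions on $\mathcal R_+$, so that they are linearly independent, and let $\boldsymbol\alpha^\beta$ have components $\sum_l\beta_{kl}\nu_l$. Let $\mathcal B$ be any set of coefficient vectors with $\boldsymbol\alpha^\beta\in\mathcal A$. Part (c) below contains DAG's theorem.

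**Corollary 4.** *Assume (B1), and let $\mathcal A_0\subset\mathcal A$ contain $\boldsymbol\alpha_0$.*

*(a) Under (B2) and (B3), any maximizers $\boldsymbol\alpha_n$ of $G_n$ or $G_n^R$ over $\mathcal A_0$ converge pointwise to $\boldsymbol\alpha_0$, almost surely.*

*(b) The same is true of $G_n^S$ if (B3) holds with $M$ equal to the distribution function $K$ of $Y$. This condition is met whenever $Y=F(\psi_0(\mathbf x))+\varepsilon$, with $F$ strictly increasing and $\varepsilon$ independent of $\mathbf x$.*

*(c) In either case, if $\mathcal A_0=\{\boldsymbol\alpha^\beta:\beta\in\mathcal B\}$ and $\boldsymbol\alpha_0=\boldsymbol\alpha^{\beta_0}$, the maximizing coefficients satisfy $\beta_n\to\beta_0$ almost surely.*

*Proof.* (a) Maximizers of $G_n$ satisfy (3). So do maximizers of any criterion uniformly within $o(1)$ of $G_n$. Almost surely no $p+1$ design points lie on a hyperplane, so under any $\boldsymbol\alpha$ at most $p$ of them share an index value. Hence $0\le G_n^R-G_n\le pn^{-2}\sum_iM(Y_i)\to0$, and Theorem 3 applies.

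(b) Take $M=K$, which satisfies (B2). We have $R_n(Y_i)/n=K_n(Y_i)$, where $K_n$ is the empirical distribution function of the responses. Thus $|G_n^S-G_n^R|\le\sup_y|K_n(y)-K(y)|$, which tends to $0$ almost surely by the Glivenko–Cantelli theorem. Again (3) holds.

In the additive model, $\mathbf E[K(Y)\mid\mathbf x]=H(\psi_0(\mathbf x))$ with

$$H(t)=\mathbf EK(F(t)+\varepsilon_1)=\mathbf P\big(F(\psi_0(\mathbf x_2))+\varepsilon_2-\varepsilon_1\le F(t)\big).$$

Given $0<r<s$, choose $r<a<b<s$ and put $\delta=\min\big(F(a)-F(r),\,F(s)-F(b)\big)>0$. Then

$$H(s)-H(r)\ge\mathbf P\big(a<\psi_0(\mathbf x_2)<b\big)\,\mathbf P\big(|\varepsilon_2-\varepsilon_1|<\delta\big).$$

The first factor is positive because it is the probability of a nonempty open subset of $D$. The second is positive because $\varepsilon$ falls in some interval of length $\delta/2$ with positive probability. This proves (B3).

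(c) By linear independence, the vectors $(\nu_1(t),\dots,\nu_d(t))$, $t\ge0$, span $\mathcal R^d$. Choose $t^{(1)},\dots,t^{(d)}$ at which they form a basis. Then $\beta$ is a fixed linear function of $\boldsymbol\alpha^\beta(t^{(1)}),\dots,\boldsymbol\alpha^\beta(t^{(d)})$, so pointwise convergence gives $\beta_n\to\beta_0$. □

DAG's identification lemma, which we have not used, now follows as well.

**Corollary 5.** *Under (B1)–(B3), $\boldsymbol\alpha_0$ is the only maximizer over $\mathcal A$ of*

$$G(\boldsymbol\alpha)=\mathbf EM(Y_1)\{\psi(\mathbf x_1;\boldsymbol\alpha)>\psi(\mathbf x_2;\boldsymbol\alpha)\}.$$

*Proof.* Fix $\boldsymbol\alpha$. The Glivenko–Cantelli theorem for the sum over $j$ in (2), followed by the strong law for the sum over $i$, gives $G_n(\boldsymbol\alpha)\to G(\boldsymbol\alpha)$ almost surely. If $G(\boldsymbol\alpha)\ge G(\boldsymbol\alpha_0)$, the constant sequence $\boldsymbol\alpha_n=\boldsymbol\alpha$ therefore satisfies (3), and Theorem 3 gives $\boldsymbol\alpha=\boldsymbol\alpha_0$. □

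The choice $\mathcal A_0=\mathcal A$ in Corollary 4(b) covers the unrestricted rank maximizer of DAG's equation (6), which their finite-basis theorem leaves out. Like that theorem, our results concern maximizers of the criterion. We make no claim that DAG's bin-by-bin search attains (3).

## 5. APPENDIX

DAG's phrase "monotone increasing" is read strictly in (B3), in keeping with their use of inverse dose-response curves. Some such condition is unavoidable: if $F$ is constant, the distribution of the data does not depend on $\beta_0$.

The proof does allow flat stretches. Suppose $H$ is only nondecreasing, and let $I$ be the set of $t>0$ such that $H(r)<H(s)$ whenever $0<r<t<s$. Strictness was used only to make the right side of (5) positive, so (6) still holds for every $t\in I$.

Suppose in addition that the $\nu_l$ are continuous and that their restrictions to $I$ are linearly independent. Then the points $t^{(m)}$ in Corollary 4(c) can be chosen in $I$. The matrices $\big(\nu_l(t_n^{(m)})\big)$ converge to the invertible matrix $\big(\nu_l(t^{(m)})\big)$, and (6) again yields $\beta_n\to\beta_0$ almost surely.
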